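# A converse of the Fermat rule in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which notions of solution for compact-valued set optimization problems in Asplund spaces satisfy a Fermat rule that involves Mordukhovich's coderivative at no more than $k$ image points. Suppose first that the ordering cone is solid and that deleting rejected alternatives creates no new solutions. Then the rule holds if and only if every solution is a weak minimizer, in the sense of the vector approach, of the $k$-th Cartesian power of the objective. For a generating cone, a closed preorder obeys the rule if and only if it is nonsatiated, contains the lower set less relation, and makes every set equivalent to a subset with at most $k$ points. Here the cone may have empty interior, in which case the rule is required under a normal compactness condition. Under continuity and solidity assumptions, a transitive variable domination structure extends to such a preorder if and only if it has no crown of size $k+1$. In the cone-valued case, this means that it is a constant cone given by at most $k$ linear inequalities.

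2020 *Mathematics Subject Classification.* 90C46, 49J53, 90C29, 06A06.

*Key words and phrases.* Set optimization, set approach, vector approach, Fermat rule, coderivative, variable domination structure, closed preorder.

## 1. Introduction

In set optimization, a decision $x$ produces a set $F(x)$ of outcomes in a space ordered by a cone $C$. The vector approach accepts a decision when one of its outcomes is efficient. The set approach compares whole sets, and many relations have been proposed for this purpose (see [10, 13, 15]). For the vector approach there is a satisfactory Fermat rule [3, 7]: under a normal compactness assumption, a solution satisfies

$$0\in D^*F(\bar x,\bar y)(y^*)\quad\text{for some }\bar y\in F(\bar x),\ y^*\in C^+\setminus\{0\}. \tag{1.1}$$

A version for variable domination structures is given in [8].

Köbis, Le, Tammer and Yao [16] derived conditions of this kind for the set approach with a variable domination structure. Their results concern strongly minimal solutions and, for one relation, strictly minimal solutions. For the lower relations, they show that these are also solutions in the vector approach. They point out that this reduction is not available for the upper relations, and there they use the openness of a composition. Ordinary minimal solutions are not covered.

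For Lipschitz maps, a fixed solid cone, and the lower and upper relations, Bouza, Quintana, Tammer and Tuan [5] treated weakly minimal solutions. Their rule involves closed convex hulls of coderivatives taken at all weakly efficient points of $F(\bar x)$. For finitely many smooth functions, the rule in [4] has one multiplier for each minimal element of $F(\bar x)$. Eichfelder, Quintana and Rocktäschel [11] approximated the solutions for the lower relation by applying the vector approach to the powers $F^k(x)=F(x)\times\dots\times F(x)$ and letting $k\to\infty$.

Each of these works fixes a solution concept in advance. This leaves open whether another concept could compare sets as a whole and still retain (1.1), or at least a rule with a bounded number of image points. It also leaves open whether the passage through the vector approach in [16] can be avoided. We answer both questions for compact-valued problems.

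- For a solid cone, the vector approach for $F^k$ is the **largest** consistent solution concept with a $k$-point Fermat rule (Theorem 4.2). Consistency means only that deleting rejected alternatives creates no new solutions. In particular, (1.1) characterizes the vector approach.
- For a generating cone, we determine **all closed preorders** on compact sets whose minimal solutions obey the $k$-point rule (Theorem 5.3). For these preorders, the rule needs no convex hull, Lipschitz continuity or alliedness.
- For a solid cone and any closed, monotone, nonsatiated preorder, we find the exact number of points needed for smooth finite-valued problems in $n$ variables (Theorem 5.6).
- Among the continuous transitive domination structures that contain a common solid cone, we characterize those that extend to a closed preorder with a $k$-point rule. The only cone-valued ones are constant polyhedral cones (Theorem 5.11).

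The Fermat rule for the vector approach is known, and our contribution is the converse direction. In spirit, it is related to the axiomatic theory of ranking sets [14, 17, 20], whose connection with set optimization is discussed in [12]. We know of no earlier work that uses a multiplier rule as the axiom.

Section 2 collects the tools from variational analysis, and Section 3 introduces the set relations and solution concepts. Section 4 relates the Fermat rule to the vector approach. Section 5 treats closed preorders and variable domination structures.

## 2. Preliminaries

Throughout, $X$ and $Y$ are real Asplund spaces, $k\ge1$ is an integer, and $C\subsetneq Y$ is a closed convex cone that is *generating*, i.e., $C-C=Y$. Its positive dual cone $C^+$ is then pointed. The cone is *solid* if $\operatorname{int}C\ne\emptyset$. In that case we fix $e\in\operatorname{int}C$, and there is $\rho>0$ with

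$$\langle y^*,e\rangle\ge\rho\|y^*\|\qquad(y^*\in C^+). \tag{2.1}$$

Products carry the sum norm. We write $\mathcal P_c(Y)$ for the space of nonempty compact subsets of $Y$ with the Hausdorff metric. For $\mathbf y\in Y^N$, we put $[\mathbf y]:=\{y_1,\dots,y_N\}$. For $F:X\rightrightarrows Y$, the map $F^j:X\rightrightarrows Y^j$ is given by $F^j(x):=F(x)\times\dots\times F(x)$.

**Definition 2.1.** Let $\Omega$ be a closed subset of an Asplund space, $z\in\Omega$, and let $F:X\rightrightarrows Y$ have closed graph.

(i) The Fréchet normal cone $\hat N(\Omega,z)$ consists of all $z^*$ with $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ for $z'\in\Omega$. The limiting normal cone $N(\Omega,z)$ consists of the weak\* limits of sequences $z_n^*\in\hat N(\Omega,z_n)$ with $z_n\to z$.

(ii) The coderivative of $F$ is $D^*F(\bar x,\bar y)(y^*):=\{x^*\mid(x^*,-y^*)\in N(\operatorname{Gr}F,(\bar x,\bar y))\}$.

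(iii) $F^{-1}$ is partially sequentially normally compact (PSNC) at $(\bar y,\bar x)$ if $\|y_n^*\|\to0$ whenever $(x_n^*,-y_n^*)\in\hat N(\operatorname{Gr}F,(x_n,y_n))$, $(x_n,y_n)\to(\bar x,\bar y)$, $\|x_n^*\|\to0$ and $y_n^*\xrightarrow{w^*}0$.

We denote the Fréchet subdifferential by $\hat\partial$. Bounded sequences in the dual of an Asplund space have weak\* convergent subsequences. We also use the following two facts about closed subsets of such a space.

*Fuzzy sum rule* [19, Theorem 2.33]. Let $\varphi$ be Lipschitz near $z$ and have a local minimum on $\Omega$ at $z$. For every $\varepsilon>0$, there are $z'$ and $z''\in\Omega$ within $\varepsilon$ of $z$, and $\xi\in\hat\partial\varphi(z')$, $\eta\in\hat N(\Omega,z'')$, with $\|\xi+\eta\|\le\varepsilon$.

*Extremal principle* [19, Theorem 2.20]. Let $z\in\Omega_1\cap\Omega_2$. Suppose that $\Omega_1\cap(\Omega_2+z_n)\cap V=\emptyset$ for a neighborhood $V$ of $z$ and some $z_n\to0$. Then there are $z_{in}\to z$ in $\Omega_i$ and $\eta_{in}\in\hat N(\Omega_i,z_{in})$ with $\|\eta_{2n}\|=1$ and $\|\eta_{1n}+\eta_{2n}\|\to0$.

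The first lemma turns information on normals into information on a set. It is in the spirit of the multidirectional mean value inequality [6].

**Lemma 2.2.** *Let $D$ be a closed subset of an Asplund space, $a\in D$, and let $v_1,\dots,v_r$ be vectors. Suppose that no Fréchet normal $\eta$ to $D$, at any point, satisfies $\langle\eta,v_i\rangle>0$ for all $i$. Then $a+\sum_it_iv_i\in D$ for some $t\in[0,1]^r$ with $\max_it_i=1$.*

*Proof.* Otherwise, these points have distance at least some $\delta>0$ from $D$. Put

$$\varphi(t,w):=\Big\|a+\sum_it_iv_i-w\Big\|-\mu\sum_i\log t_i\qquad\text{on }(0,1]^r\times D,$$

and $\varphi:=+\infty$ elsewhere. This function is nonnegative and lower semicontinuous. Taking $w=a$, then $t$ small, and then $\mu>0$ small, we achieve $\inf\varphi<\delta$.

For $\varepsilon>0$, Ekeland's principle gives a point $(t,w)$ with $\varphi(t,w)<\delta$ that minimizes $\varphi+\varepsilon\|\cdot-(t,w)\|$. Necessarily $t\in(0,1)^r$. The fuzzy sum rule and convex calculus provide $t'\in(0,1)^r$, a functional $\xi$ and a Fréchet normal $\eta$ to $D$ such that

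$$|\langle\xi,v_i\rangle-\mu/t_i'|\le2\varepsilon,\qquad\|\eta-\xi\|\le2\varepsilon .$$

For small $\varepsilon$, we get $\langle\eta,v_i\rangle\ge\mu-2\varepsilon(1+\|v_i\|)>0$ for all $i$, a contradiction. □

The second lemma describes the normals for maps with finitely many branches.

**Lemma 2.3.** *Let $f:X\to Y^N$ be locally Lipschitz and $F(x):=[f(x)]$. Let $(x_n^*,-\mathbf y_n^*)$ be Fréchet normals to $\operatorname{Gr}F^j$ at points $(x_n,\mathbf y_n)\to(\bar x,\mathbf y)$. Then there are indices $p_1,\dots,p_j$ with $y_i=f_{p_i}(\bar x)$ such that, along a subsequence,*

$$x_n^*\in\hat\partial\langle J\mathbf y_n^*,f\rangle(x_n),\qquad\text{where }(J\mathbf y^*)_p:=\sum_{i:\,p_i=p}y_i^* .$$

*The map $J$ is isometric if the entries of $\mathbf y$ are distinct. In any case, it has no zero in $(C^+)^j\setminus\{0\}$.*

*Proof.* The graph of $F^j$ is the union of the graphs of the finitely many maps $(f_{p_1},\dots,f_{p_j})$. One of them contains a subsequence of $(x_n,\mathbf y_n)$. A Fréchet normal to the union is normal to this graph, and Lipschitz continuity gives the inclusion. Distinct entries require distinct indices. The last assertion holds because $C^+$ is pointed. □

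## 3. Solution concepts for set optimization problems

**3.1. Set relations.** A *preorder* is a reflexive and transitive relation $\preccurlyeq$ on $\mathcal P_c(Y)$. We write $A\prec B$ if $A\preccurlyeq B$ and $B\not\preccurlyeq A$.

**Definition 3.1.** A preorder is called

(i) *closed* if its graph is closed in $\mathcal P_c(Y)\times\mathcal P_c(Y)$;

(ii) *nonsatiated* if every $A$ is a limit of sets $A_n\prec A$;

(iii) *monotone* if $A\preccurlyeq B$ whenever both $B\subseteq A+C$ and $A\subseteq B-C$.

If $C$ is solid and $\preccurlyeq$ is monotone and nonsatiated, then

$$A-te\prec A\qquad(t>0), \tag{3.1}$$

because $A-te\preccurlyeq A_n\prec A$ for large $n$.

**Definition 3.2.** A preorder is *$k$-determined* if it has the following properties.

- (D1) $B\subseteq A+C$ implies $A\preccurlyeq B$.
- (D2) Every $A$ has a nonempty subset $S$ with at most $k$ points such that $S\preccurlyeq A$.
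- (D3) It is nonsatiated.

By (D1), the set $S$ in (D2) is equivalent to $A$.

**Example 3.3.** Let $C$ be solid. Let $u_1,\dots,u_k:Y\to\mathbb R$ be continuous, nondecreasing with respect to $C$, and strictly increasing in the direction $e$. Then

$$A\preccurlyeq B\ :\Longleftrightarrow\ \min u_i(A)\le\min u_i(B)\quad(i=1,\dots,k)$$

defines a closed $k$-determined preorder. If the $u_i$ are linear and $u_i\ge0$ is a shortest description of $C$, we call it the *ideal point relation*.

**3.2. Solutions and the Fermat rule.** Let $F:X\rightrightarrows Y$ have compact values. Constraints are expressed through $\operatorname{Dom}F$.

**Definition 3.4.** Let $\bar x\in\operatorname{Dom}F$.

(i) $\bar x$ is a *local minimal solution* w.r.t. $\preccurlyeq$ if no $x\in\operatorname{Dom}F$ near $\bar x$ satisfies $F(x)\prec F(\bar x)$.

(ii) $(\bar x,\mathbf y)\in\operatorname{Gr}F^j$ is a *local weak minimizer* of $F^j$ if $\mathbf y\notin\operatorname{int}(F^j(U)+C^j)$ for some neighborhood $U$ of $\bar x$.

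(iii) If $F$ has closed graph, $\bar x$ is *$k$-stationary* if there are $j\le k$, $\mathbf y\in F^j(\bar x)$ and $\mathbf y^*\in(C^+)^j\setminus\{0\}$ with

$$0\in D^*F^j(\bar x,\mathbf y)(\mathbf y^*). \tag{3.2}$$

For solid $C$, (ii) is the usual requirement $\mathbf y\notin F^j(U)+\operatorname{int}C^j$ of the vector approach. For $k=1$, (iii) is (1.1).

**Remark 3.5.** If $F$ is Lipschitz near $\bar x$, the distance from $(x,\mathbf z)$ to $\operatorname{Gr}F^j$ is locally at most a multiple of $\sum_i\operatorname{dist}((x,z_i),\operatorname{Gr}F)$. Under this metric inequality, limiting normals to an intersection are sums of limiting normals [21]. So (3.2) then implies $0\in\sum_iD^*F(\bar x,y_i)(y_i^*)$.

We also consider notions of solution that need not come from any relation.

**Definition 3.6.** A *solution concept* $\mathcal S$ assigns to each nonempty compact family $\mathcal A\subseteq\mathcal P_c(Y)$ a subfamily $\mathcal S(\mathcal A)$. It is *consistent* if

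$$\mathcal S(\mathcal B)\subseteq\mathcal A\subseteq\mathcal B\quad\Longrightarrow\quad\mathcal S(\mathcal A)\subseteq\mathcal S(\mathcal B).$$

In choice theory this is known as Aizerman's condition, cf. [1]. It holds for the minimal elements of a preorder whose lower sections $\{A\mid A\preccurlyeq B\}$ are closed, since every member of a compact family is then dominated by a minimal one. It is preserved under unions of solution concepts. Hence it also holds for the concept that collects the minimizers of any family of lower semicontinuous scalarizations.

**Definition 3.7.** (i) Let $C$ be solid. A solution concept $\mathcal S$ *obeys the $k$-point Fermat rule* if the following holds for every $n$ and every $F:\mathbb R^n\rightrightarrows Y$ that maps a compact domain continuously into $\mathcal P_c(Y)$: each $\bar x$ with $F(\bar x)\in\mathcal S(\{F(x)\mid x\in\operatorname{Dom}F\})$ is $k$-stationary.

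(ii) A preorder *obeys the $k$-point Fermat rule* if, for every Asplund space $X$ and every compact-valued $F:X\rightrightarrows Y$ with closed graph, each local minimal solution $\bar x$ satisfying the following condition is $k$-stationary:

> (NC) $C$ is solid, or $(F^j)^{-1}$ is PSNC at $(\mathbf y,\bar x)$ for all $j\le k$ and all $\mathbf y\in F^j(\bar x)$ with distinct entries.

The *sign-free* rule is defined as in (ii), except that in (3.2) the entries of $\mathbf y$ must be distinct and $\mathbf y^*\ne0$ is arbitrary.

## 4. Relationships between the Fermat rule and the vector approach

We start with the known rule for the vector approach (cf. [3, 7]), applied to a power of $F$.

**Proposition 4.1.** *Let $F$ have closed graph and let $(\bar x,\mathbf y)$ be a local weak minimizer of $F^j$. Suppose that $C$ is solid or that $(F^j)^{-1}$ is PSNC at $(\mathbf y,\bar x)$. Then (3.2) holds for some $\mathbf y^*\in(C^+)^j\setminus\{0\}$.*

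*Proof.* The extremal principle applies to $\operatorname{Gr}F^j$ and $X\times(\mathbf y-C^j)$. It gives Fréchet normals $(x_n^*,-\mathbf y_n^*)$ to $\operatorname{Gr}F^j$ at points tending to $(\bar x,\mathbf y)$, and unit vectors $\mathbf c_n^*\in(C^+)^j$, with $\|x_n^*\|\to0$ and $\|\mathbf y_n^*-\mathbf c_n^*\|\to0$. A weak\* subsequential limit $\mathbf y^*$ of $\mathbf y_n^*$ lies in $(C^+)^j$ and satisfies (3.2). It is nonzero by (2.1) or by PSNC. □

Let $C$ be solid. We denote by $\mathcal V_k(\mathcal A)$ the family of those $A\in\mathcal A$ that admit a tuple $\mathbf y\in A^k$ with

$$[\mathbf y]\not\subseteq A'+\operatorname{int}C\qquad\text{for all }A'\in\mathcal A .$$

Thus $\mathcal V_1$ is weak minimality in the vector approach, and $\mathcal V_k$ is the vectorization of [11]. The next theorem shows that a consistent concept can obey the Fermat rule only through Proposition 4.1.

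**Theorem 4.2.** *Let $C$ be solid. Then $\mathcal V_k$ is consistent. A consistent solution concept $\mathcal S$ obeys the $k$-point Fermat rule if and only if $\mathcal S(\mathcal A)\subseteq\mathcal V_k(\mathcal A)$ for every nonempty compact family $\mathcal A$.*

*Proof.* To prove consistency, let $\mathcal V_k(\mathcal B)\subseteq\mathcal A\subseteq\mathcal B$, and let $A\in\mathcal V_k(\mathcal A)$ with tuple $\mathbf y$. Put

$$\psi(y):=\min\{t\mid y\in te-C\},\qquad\Phi(B):=\max_i\min_{b\in B}\psi(b-y_i).$$

Then $\Phi$ is continuous, and $\Phi(B)<0$ exactly when $[\mathbf y]\subseteq B+\operatorname{int}C$. Let $B$ minimize $\Phi$ on $\mathcal B$. The points of $B$ that attain the $k$ inner minima show that $B\in\mathcal V_k(\mathcal B)\subseteq\mathcal A$. Hence $\Phi(B)\ge0$, and so $A\in\mathcal V_k(\mathcal B)$.

The "if" part follows from Proposition 4.1. For the converse, let $\mathcal S$ be consistent and obey the rule, and let $A\in\mathcal A\setminus\mathcal V_k(\mathcal A)$. We enlarge $\mathcal A$ so that the rule rejects $A$ and all the added sets.

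*Step 1: Decomposition of $A$.* By compactness of $A^k$, there is $\delta>0$ such that any $k$ points of $A$ lie in $A'+3\delta e+C$ for some $A'\in\mathcal A$. Choose $M>k$ points $a_p\in A$, with repetitions allowed, such that the compact sets $P_p:=A\cap(a_p-\delta e+C)$ cover $A$.

Let $I$ range over the $k$-element subsets of $\{1,\dots,M\}$. For each $I$, choose $A_I\in\mathcal A$ and points $b_{I,p}\in A_I$ with

$$P_p\subseteq b_{I,p}+2\delta e+C\qquad(p\in I).$$

Put $Q_{I,p}:=\{b_{I,p}\}$ for $p\in I$ and $Q_{I,p}:=A_I$ for $p\notin I$. Choose $R>0$ with $A-A_I+Re\subseteq\delta e+C$ for all $I$. Let $h(\tau):=R\tau$ for $\tau\ge0$ and $h(\tau):=\delta\tau/M$ for $\tau\le0$. Finally, let

$$T:=\Big\{t\in\mathbb R^M\ \Big|\ \sum_pt_p=0,\ t_p\le1\text{ for all }p\Big\},\qquad T_I:=\{t\in T\mid t_p=1\text{ for }p\notin I\}.$$

On $T$ we have $t_p\ge-M$, and hence $h(t_p)\ge-\delta$. Therefore

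$$b-a-h(t_p)e\in-\delta e-C\qquad(t\in T_I,\ 1\le p\le M,\ a\in P_p,\ b\in Q_{I,p}). \tag{4.1}$$

*Step 2: The enlarged problem.* Let $u_I$ be the unit vectors of $\mathbb R^{\binom Mk}$. Let $\Omega$ consist of the points $(t,0)$ with $t\in T$, and the points $(t,su_I)$ with $t\in T_I$ and $0\le s\le1$. Define

$$F(t,0):=\bigcup_p\big(P_p+h(t_p)e\big),\qquad F(t,su_I):=\bigcup_p\Big((1-s)\big(P_p+h(t_p)e\big)+sQ_{I,p}\Big).$$

The formulas agree for $s=0$, so $F$ is continuous on the compact set $\Omega$. Moreover, $F(0,0)=A$ and $F(t,u_I)=A_I$.

Every nonempty compact metric space is a continuous image of the Cantor set. We may therefore extend $F$ to a Cantor set disjoint from $\Omega$, mapping it continuously onto $\mathcal A$. Elsewhere, we put $F(x):=\emptyset$. Let $\Omega_0$ be $\Omega$ without the points $(t,u_I)$. This set is relatively open in $\operatorname{Dom}F$, and the compact family of all nonempty values of $F$ is

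$$\mathcal B=\mathcal A\cup\{F(x)\mid x\in\Omega_0\}.$$

*Step 3: No point of $\Omega_0$ is $k$-stationary.* Let $V\subseteq-\operatorname{int}C$ be the compact set consisting of $-Re$, $-\delta e/M$ and all vectors in (4.1). Let $x\in\Omega_0$, $j\le k$ and $\mathbf y\in F^j(x)$. We claim that there are $w$ with $\|w\|\le2k$ and $\mathbf v\in V^j$ such that

$$(x,\mathbf y)+\tau(w,\mathbf v)\in\operatorname{Gr}F^j\qquad\text{for small }\tau>0. \tag{4.2}$$

If $x=(t,su_I)$ with $t\in T_I$ and $0\le s<1$, we increase $s$. Each $y_i$ then moves with a velocity of the form (4.1).

Otherwise, $x=(t,0)$ and $t$ has more than $k$ coordinates below $1$. Choose indices $p_i$ with $y_i\in P_{p_i}+h(t_{p_i})e$, and an index $q\notin\{p_1,\dots,p_j\}$ with $t_q<1$. We decrease the coordinates $t_{p_i}$ at unit speed and increase $t_q$ so that the sum stays zero. Each $y_i$ then moves with velocity $-Re$ or $-\delta e/M$. This proves the claim.

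Suppose that (3.2) holds at a point of $\Omega_0$ with $\mathbf y^*\in(C^+)^j\setminus\{0\}$. Let $(x_n^*,-\mathbf y_n^*)$ be Fréchet normals that converge weak\* to $(0,-\mathbf y^*)$. For large $n$, (4.2) applies at their base points and gives $\langle x_n^*,w_n\rangle\le\langle\mathbf y_n^*,\mathbf v_n\rangle$. Along a subsequence, $\mathbf v_n\to\mathbf v\in V^j$. Thus $0\le\langle\mathbf y^*,\mathbf v\rangle$, which contradicts $V\subseteq-\operatorname{int}C$.

*Step 4: Conclusion.* By the rule, $\mathcal S(\mathcal B)$ contains no set $F(x)$ with $x\in\Omega_0$. Hence $\mathcal S(\mathcal B)\subseteq\mathcal A\setminus\{A\}$. Consistency gives $\mathcal S(\mathcal A)\subseteq\mathcal S(\mathcal B)$, so $A\notin\mathcal S(\mathcal A)$. □

## 5. Optimality conditions

**5.1. Closed preorders.** For closed preorders, a different argument gives an intrinsic characterization. It does not need a solid cone, and it uses only unconstrained test problems. We study the closed sets

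$$D_N(B):=\{\mathbf a\in Y^N\mid[\mathbf a]\preccurlyeq B\}.$$

Let $\Sigma_{N,k}$ be the set of elements of $(C^+)^N$ with at most $k$ nonzero entries. It is a norm-closed cone.

**Proposition 5.1.** *Let a closed preorder obey the $k$-point Fermat rule, or let it be monotone and obey the sign-free rule. Then every Fréchet normal to every $D_N(B)$ lies in $\Sigma_{N,k}$. Moreover, every nonempty finite set $S$ is a limit of sets $S_n\prec S$.*

*Proof.* Let $D=D_N(B)$ and $0\ne\eta\in\hat N(D,\mathbf a)$. Put $H:=\ker\eta$, choose $d\in Y^N$ with $\langle\eta,d\rangle=1$, and let $\varepsilon>0$. On $X:=H\times\mathbb R$, define

$$f(v,s):=\mathbf a+v+(\varepsilon\|v\|+|s|)d,\qquad F(x):=[f(x)].$$

The number $\langle\eta,f(x)-\mathbf a\rangle=\varepsilon\|v\|+|s|$ is at least a fixed positive multiple of $\|f(x)-\mathbf a\|$, and it is positive for $x\neq0$. Hence $f(x)\notin D$ for small $x\ne0$. Since $F(0)\preccurlyeq B$, transitivity gives $F(x)\not\preccurlyeq F(0)$ for these $x$. So $0$ is a local minimal solution.

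Consider normals as in Lemma 2.3. Write $x_n^*=(v_n^*,s_n^*)$, $\zeta_n:=J\mathbf y_n^*$ and $\alpha_n:=\langle\zeta_n,d\rangle$. The subgradient inclusion yields

$$\|v_n^*-\zeta_n|_H\|\le\varepsilon|\alpha_n|,\qquad|s_n^*|\ge-\alpha_n. \tag{5.1}$$

If $\|x_n^*\|\to0$ and $\mathbf y_n^*\xrightarrow{w^*}0$, then $\alpha_n\to0$ and $\|\zeta_n|_H\|\to0$, so $\|\zeta_n\|\to0$. This applies to every subsequence and proves (NC).

The rule now provides a multiplier $\mathbf y^*$, and $\zeta:=J\mathbf y^*\ne0$ by Lemma 2.3. Passing to the weak\* limit in (5.1), we obtain

$$\alpha:=\langle\zeta,d\rangle\ge0,\qquad\|\zeta|_H\|\le\varepsilon\alpha .$$

Hence $\alpha>0$ and $\|\zeta/\alpha-\eta\|\le\varepsilon(1+\|\eta\|\|d\|)$. Under the first hypothesis, $\zeta/\alpha\in\Sigma_{N,k}$. Letting $\varepsilon\to0$ gives $\eta\in\Sigma_{N,k}$. Under the second hypothesis, the same limit shows that $\eta$ has at most $k$ nonzero entries. They lie in $C^+$ because $D-C^N\subseteq D$.

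Finally, let $S=[\mathbf a]$ and $F(x):=[\mathbf a+x]$ on $Y^N$. Lemma 2.3 gives $x_n^*=J\mathbf y_n^*$. So (NC) holds at $0$, while the conclusion of either rule fails. Thus $0$ is not a local minimal solution, which proves the last assertion. □

Next, we recover global properties of the preorder from these normals.

**Proposition 5.2.** *Let $\preccurlyeq$ be a closed preorder such that every Fréchet normal to every $D_N(B)$ lies in $\Sigma_{N,k}$. Then (D1) and (D2) hold.*

*Proof.* Lemma 2.2 with $r=1$ and $v_1\in-C^N$ shows that

$$D_N(B)-C^N\subseteq D_N(B). \tag{5.2}$$

We first prove an exchange property. *If $N>k$, $\mathbf a\in Y^N$ and $Z\subseteq Y$ is finite, there is an index $p$ such that replacing $a_p$ by any $z\in Z$ gives a tuple $\mathbf a'$ with $[\mathbf a']\preccurlyeq[\mathbf a]$.*

Since $C$ is generating, there is $u$ with $[\mathbf a]\cup Z\subseteq u-C$. Let $v_p\in Y^N$ have $u-a_p$ in position $p$ and zeros elsewhere. Every element of $\Sigma_{N,k}$ annihilates some $v_p$. By Lemma 2.2, $D_N([\mathbf a])$ contains a point $\mathbf a+\sum_qt_qv_q$ with all $t_q\ge0$ and some $t_p=1$. This point lies in $\mathbf a'+C^N$, so (5.2) gives the exchange property.

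Now let $A$ be finite and $z\in Y$. Listing each element of $A$ exactly $k+1$ times and taking $Z=\{z\}$, we get

$$A\cup\{z\}\preccurlyeq A. \tag{5.3}$$

If $|A|>k$, we list each element once, take $Z=A$, and replace $a_p$ by another element of $A$. This gives $A\setminus\{a_p\}\preccurlyeq A$. Iteration proves (D2) for finite sets.

If $A,B$ are finite and $B\subseteq A+C$, choose $a(b)\in A\cap(b-C)$ for each $b\in B$. By (5.3) and (5.2),

$$A\preccurlyeq\{a(b)\mid b\in B\}\preccurlyeq B .$$

This is (D1) for finite sets.

For compact $B\subseteq A+C$, there are finite subsets $A_n\to A$ and $B_n\to B$ with $B_n\subseteq A_n+C$. So (D1) follows from closedness. Likewise, the sets $S_n\subseteq A_n$ provided by (D2) have a subsequence that converges to some $S\subseteq A$ with $|S|\le k$, and $S\preccurlyeq A$. □

We can now characterize the closed preorders with a $k$-point rule.

**Theorem 5.3.** *For a closed preorder $\preccurlyeq$ on $\mathcal P_c(Y)$, the following are equivalent.*

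(a) *It obeys the $k$-point Fermat rule.*

(b) *It is $k$-determined.*

(c) *For every local minimal solution $\bar x$ of every compact-valued map $F$, there are $j\le k$ and $\mathbf y\in F^j(\bar x)$ with distinct entries such that $(\bar x,\mathbf y)$ is a local weak minimizer of $F^j$.*

*If $\preccurlyeq$ is monotone, these statements are also equivalent to the sign-free rule.*

*Proof.* By Proposition 4.1, (c) implies (a) and the sign-free rule.

Assume (a), or monotonicity and the sign-free rule. Propositions 5.1 and 5.2 give (D1) and (D2). Given $A$, take $S$ from (D2) and sets $S_n\to S$ with $S_n\prec S$. Then $A\cup S_n\to A$ and $A\cup S_n\preccurlyeq S_n\prec S\preccurlyeq A$. This proves (b).

Assume (b), and let $\bar x$ be minimal on a neighborhood $U$. Take $S=[\mathbf y]\subseteq F(\bar x)$ from (D2), with $j\le k$ distinct entries. By (D3) and (D2), there are sets $S_n\prec S$ with at most $k$ points, all within distance $\varepsilon_n\to0$ of $S$.

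Since $C$ is closed and generating, there is $m>0$ such that every $y$ can be written as $c^+-c^-$ with $c^\pm\in C$ and $\|c^\pm\|\le m\|y\|$. This is a case of the open mapping theorem for closed convex processes [2, Theorem 2.2.1]. Decompose in this way the difference between each point of $S_n$ and a nearest point of $S$, and let $c_n$ be the sum of the negative parts. Then $c_n\to0$ and $S_n\subseteq S-c_n+C$.

If $S-c_n\subseteq F(x)+C$ for some $x\in U$, then (D1) gives

$$F(x)\preccurlyeq S_n\prec S\preccurlyeq F(\bar x),$$

which is impossible. Hence $\mathbf y-(c_n,\dots,c_n)\notin F^j(U)+C^j$ for all $n$, and (c) holds. □

For $k=1$, the rule leaves no room for incomparable sets.

**Corollary 5.4.** *A closed preorder that obeys the one-point Fermat rule is total. If $C$ is solid, these preorders are exactly those of Example 3.3 with $k=1$.*

*Proof.* Given $A$ and $B$, there is $s\in A\cup B$ with $\{s\}\preccurlyeq A\cup B$. If, say, $s\in A$, then $A\preccurlyeq\{s\}\preccurlyeq A\cup B\preccurlyeq B$.

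Let $C$ be solid. The sets $\{t\mid\{te\}\preccurlyeq\{y\}\}$ and $\{t\mid\{y\}\preccurlyeq\{te\}\}$ are nonempty, closed and cover $\mathbb R$. They therefore meet, and by (3.1) they meet in a single point $u(y)$. The function $u$ represents the order of singletons, and its sublevel and superlevel sets are closed. By (D1) and (D2), every $A$ is equivalent to a point that minimizes $u$ on $A$. The required monotonicity of $u$ follows from (D1) and (3.1). The converse follows from Theorem 5.3. □

**Remark 5.5.** Compose the first test map in Proposition 5.1 with the radial retraction onto a small ball. Then $0$ becomes a global strictly minimal solution in the sense of [16, Definition 3.9]. So (D1) and (D2) are forced even if the rule is required only for such solutions of unconstrained Lipschitz problems with finite values.

We now fix the number of variables. Let $\kappa$ be the least $k$ for which $\preccurlyeq$ is $k$-determined, with $\kappa=\infty$ if there is none. Let $\nu_n$ be the least $k$ with the following property: for every $N$, every $C^1$ map $f:\mathbb R^n\to Y^N$ and every local minimal solution $\bar x$ of $F=[f]$,

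$$\sum_p\nabla f_p(\bar x)^*\zeta_p=0\qquad\text{for some }\zeta\in\Sigma_{N,k}\setminus\{0\}. \tag{5.4}$$

**Theorem 5.6.** *Let $C$ be solid and let $\preccurlyeq$ be a closed, monotone, nonsatiated preorder. Then $\nu_n=\min\{n+1,\kappa\}$ for all $n\ge1$. The same holds if $f$ is restricted to polynomials of degree at most two.*

*Proof.* Theorem 5.3 and Lemma 2.3 give $\nu_n\le\kappa$.

The bound $n+1$ is the usual one. Let $G\subseteq\mathbb R^n$ be the compact set of all $\nabla f_p(\bar x)^*y^*$ with $y^*\in C^+$ and $\langle y^*,e\rangle=1$. If $0\notin\operatorname{conv}G$, separation gives $w$ with $\nabla f_p(\bar x)w\in-2e-C$ for all $p$. Then $F(\bar x+tw)\preccurlyeq F(\bar x)-te\prec F(\bar x)$ for small $t>0$, a contradiction. Carathéodory's theorem now gives $\nu_n\le n+1$.

Conversely, suppose that (5.4) holds with some $k\le n$ for all quadratic problems. We verify the hypothesis of Proposition 5.2, which gives $\kappa\le k$.

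Let $\eta\in\hat N(D_N(B),\mathbf a)$. Monotonicity gives $\eta\in(C^+)^N$. Suppose that $\eta$ has more than $k$ nonzero entries. Partition the indices into groups $I_0,\dots,I_k$, each containing such an entry. Let $v_i\in Y^N$ equal $e$ on $I_i$ and zero elsewhere. The closed set

$$T:=\Big\{t\in\mathbb R^{k+1}\ \Big|\ \mathbf a+\sum_it_iv_i\in D_N(B)\Big\}$$

has the Fréchet normal $(\langle\eta,v_i\rangle)_i$ at $0$, and all its entries are positive. Fréchet normals are limits of proximal normals at nearby points [23, Exercise 6.18]. So there are $\bar t\in T$, $r>0$ and a Euclidean unit vector $\lambda$ with positive entries such that

$$\langle\lambda,t-\bar t\rangle\le r|t-\bar t|^2\qquad(t\in T).$$

Let $L:\mathbb R^n\to\lambda^\perp$ be linear and onto, and put

$$t(x):=\bar t+Lx+(r+1)|Lx|^2\lambda,\qquad f(x):=\mathbf a+\sum_it_i(x)v_i .$$

For small $x$, we have $t(x)\in T$ only if $Lx=0$. Hence $0$ is a local minimal solution. Take $\zeta$ from (5.4). The vector $(\langle\zeta,v_i\rangle)_i$ is nonzero by (2.1) and orthogonal to $\lambda^\perp$. All its $k+1$ entries are therefore nonzero, which contradicts $\zeta\in\Sigma_{N,k}$. □

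**5.2. Variable domination structures.** Let $\mathcal K:Y\rightrightarrows Y$, and write $a\le_{\mathcal K}b$ if $b\in a+\mathcal K(a)$. We recall four relations from [10, 16]:

- $A\preccurlyeq_{cl}^{\mathcal K}B$ if $a\le_{\mathcal K}b$ for all $a\in A$ and $b\in B$;
- $A\preccurlyeq_l^{\mathcal K}B$ if every $b\in B$ satisfies $a\le_{\mathcal K}b$ for some $a\in A$;
- $A\preccurlyeq_{pl}^{\mathcal K}B$ if $a\le_{\mathcal K}b$ for some $a\in A$ and $b\in B$;
- $A\preccurlyeq_u^{\mathcal K}B$ if $A\subseteq\bigcup_{b\in B}(b-\mathcal K(b))$.

**Definition 5.7.** (i) A preorder *extends* $\mathcal K$ if it contains $\preccurlyeq_{cl}^{\mathcal K}$ and agrees with $\le_{\mathcal K}$ on singletons.

(ii) A *crown of size* $k+1$ consists of points $a_0,\dots,a_k,b_0,\dots,b_k$ such that $b_i\le_{\mathcal K}a_j$ if and only if $i\ne j$.

Crowns are modelled on the standard examples of order dimension theory [9]. We use the following assumptions, which do not require $\mathcal K$ to be cone-valued.

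- (K1) $C$ is solid, $C\subseteq\mathcal K(y)$ and $\mathcal K(y)\cap(-\operatorname{int}C)=\emptyset$ for all $y$.
- (K2) The relation $\le_{\mathcal K}$ is transitive and has closed graph.
- (K3) If $a\le_{\mathcal K}b$ and $t>0$, then $(a,b+te)$ and $(a-te,b)$ are interior points of this graph.

**Example 5.8.** Let $C$ be solid.

(i) Let $\mathcal K$ be lower semicontinuous with closed graph, and let $C\subseteq\mathcal K(y)\ne Y$. Assume conditions (3.2) and (3.3) of [16], namely $\mathcal K(y)+\mathcal K(y)\subseteq\mathcal K(y)$ and $\mathcal K(y+d)\subseteq\mathcal K(y)$ for $d\in\mathcal K(y)$. Then (K1) and (K2) hold. Lower semicontinuity gives the first half of (K3). The second half follows from the first, because $a-te\le_{\mathcal K}b-te$.

(ii) For $u_1,\dots,u_k$ as in Example 3.3, the structure
$$\mathcal K(y):=\{d\mid u_i(y+d)\ge u_i(y)\text{ for all }i\}$$
satisfies (K1)–(K3). It has no crown of size $k+1$. Indeed, in a crown each $a_j$ is the unique minimizer of some $u_i$ on $\{a_0,\dots,a_k\}$.

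The next two lemmas identify the cone-valued structures without large crowns.

**Lemma 5.9.** *Let $K\ne Y$ be a closed, convex, generating cone. If the constant structure $K$ has no crown of size $k+1$, then $K$ is described by at most $k$ continuous linear inequalities.*

*Proof.* Passing to the quotient by $K\cap(-K)$, we may assume that $K$ is pointed. Let $E\ne\{0\}$ be spanned by finitely many elements of $K$. Then $K_E:=K\cap E$ and its dual cone are pointed and solid in $E$ and $E^*$, respectively. The dual cone is the closed conic hull of its exposed rays [22, Corollary 18.7.1]. In particular, it has at least $\dim E$ of them.

Suppose that it has $k+1$ exposed rays, exposed by $c_0,\dots,c_k\in K_E$. Then $c_i+c_j$ is interior to $K_E$ exactly when $i\ne j$. For a sufficiently small interior point $c$ of $K_E$, the points $b_i=-c_i$ and $a_j=c_j-c$ form a crown.

So there are at most $k$ exposed rays, and $\dim E\le k$. Since $K$ is generating, we may take $E$ to be the whole space. □

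**Lemma 5.10.** *Let $\mathcal K$ be cone-valued, satisfy (K1)–(K3), and have no crown of size $k+1$. Then $\mathcal K$ is a constant closed convex cone.*

*Proof.* By (K1) and (K2), there is a real number $g(y,d)$ such that $d+te\in\mathcal K(y)$ if and only if $t\ge g(y,d)$. It is lower semicontinuous in $y$ by (K2), and upper semicontinuous in $y$ by (K3).

Fix $y$ and $d$. Put $z(s,t):=y+sd+te$ and $\gamma(s,t):=g(z(s,t),d)$. Since the values of $\mathcal K$ are cones, for $s'>s$ we have

$$z(s,t)\le_{\mathcal K}z(s',t')\quad\Longleftrightarrow\quad t'-t\ge\gamma(s,t)(s'-s). \tag{5.5}$$

We claim that $\gamma$ is constant on the line through any point $(s_0,t_0)$ with slope $\gamma(s_0,t_0)$. Suppose that it takes a different value at the point of this line with abscissa $s_1$. Rotating the line slightly about $(s_0,t_0)$, we find $(\alpha_1,\beta_1)$ such that

$$s\mapsto\gamma(s,\alpha s+\beta)-\alpha$$

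has strictly opposite signs at $s_0$ and $s_1$ for $(\alpha,\beta)=(\alpha_1,\beta_1)$. The same holds for all $(\alpha,\beta)$ in a neighborhood $W$. By the intermediate value theorem and (5.5), each $(\alpha,\beta)\in W$ admits a point $b(\alpha,\beta)$ such that, for $s'>\max\{s_0,s_1\}$,

$$b(\alpha,\beta)\le_{\mathcal K}z(s',t')\quad\Longleftrightarrow\quad t'\ge\alpha s'+\beta .$$

Choose distinct integers $\sigma_0,\dots,\sigma_k>\max\{s_0,s_1\}$, and let $P(s):=\alpha_1s+\beta_1+\mu s^2$. For small $\mu>0$, the tangents $s\mapsto P(s)-\mu(s-\sigma_i)^2$ have their coefficients in $W$. Let $b_i$ be the corresponding points, and put $a_j:=z(\sigma_j,P(\sigma_j)-\mu/2)$. Then $b_i\le_{\mathcal K}a_j$ if and only if $(\sigma_i-\sigma_j)^2\ge1/2$. These points form a crown, and this contradiction proves the claim.

Lines with different slopes intersect, so $\gamma$ is constant. As $d$ was arbitrary, $\mathcal K(y+te)=\mathcal K(y)$ for all $t$.

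Given $y$ and $y'$, we have $y\le_{\mathcal K}y'+te$ for large $t$. For $d\in\mathcal K(y')=\mathcal K(y'+te)$ and $s>0$, transitivity gives $y'+te-y+sd\in\mathcal K(y)$. Dividing by $s$ and letting $s\to\infty$ yields $d\in\mathcal K(y)$. Thus $\mathcal K$ is constant. Its value is closed and convex by (K2). □

To state the result, we compare sets through their common lower bounds, as in the completion by cuts [18]:

$$L(A):=\{z\mid A\subseteq z+\mathcal K(z)\},\qquad A\preccurlyeq_*B\ :\Longleftrightarrow\ L(A)\subseteq L(B).$$

**Theorem 5.11.** *Let $\mathcal K$ satisfy (K1)–(K3). Then $\preccurlyeq_*$ is a closed preorder that extends $\mathcal K$, and the following are equivalent.*

(a) *Some closed preorder extending $\mathcal K$ obeys the $k$-point Fermat rule.*

(b) *$\preccurlyeq_*$ obeys the $k$-point Fermat rule.*

(c) *$\mathcal K$ has no crown of size $k+1$.*

*If $\mathcal K$ is cone-valued, these statements hold if and only if $\mathcal K$ is a constant cone described by at most $k$ continuous linear inequalities.*

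*Proof.* By transitivity, $\preccurlyeq_*$ contains $\preccurlyeq_l^{\mathcal K}$ and agrees with $\le_{\mathcal K}$ on singletons. So it extends $\mathcal K$ and satisfies (D1).

For closedness, let $A_n\to A$, $B_n\to B$ and $A_n\preccurlyeq_*B_n$. Let $z\in L(A)$ and $t>0$. By (K3) and compactness, $z-te\in L(A_n)\subseteq L(B_n)$ for large $n$. Letting $n\to\infty$ and then $t\downarrow0$, we obtain $z\in L(B)$.

For (D3), note that $\{s\mid se\in L(A)\}$ is nonempty, closed and bounded above, by (K1) and (K2). Let $s$ be its maximum. If $se\in L(A-te)$ for some $t>0$, then (K3) and compactness make $se$ an interior point of $L(A)$, which is impossible. Hence $A-te\prec_*A$.

(a)⇒(c). Consider a crown of size $k+1$. The points $a_j$ are distinct. By Theorem 5.3, $A:=\{a_0,\dots,a_k\}$ has a subset $S\preccurlyeq A$ that omits some $a_j$. Then

$$\{b_j\}\preccurlyeq S\preccurlyeq A\preccurlyeq\{a_j\},$$

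so $b_j\le_{\mathcal K}a_j$, a contradiction.

(c)⇒(b). Let $A$ be finite, and let $S$ be a smallest nonempty subset with $L(S)=L(A)$. If $|S|>k$, choose $b_a\in L(S\setminus\{a\})\setminus L(S)$ for each $a\in S$. Any $k+1$ of the pairs $(a,b_a)$ then form a crown. Hence $|S|\le k$. As in Proposition 5.2, (D2) follows for compact sets, and Theorem 5.3 applies.

The implication (b)⇒(a) is clear. The last assertion follows from Lemmas 5.9 and 5.10 and Example 5.8(ii). □

For a fixed cone, solidity need not be assumed, and the best extension is unique.

**Corollary 5.12.** *Let $q\le\infty$ be the least number of continuous linear inequalities that describe $C$. There is a closed preorder that agrees with the order of $C$ on singletons and obeys the $k$-point Fermat rule if and only if $q\le k$. For $k=q$, the ideal point relation is the only one.*

*Proof.* By (D1), such a preorder extends the constant structure $C$. The proof of (a)⇒(c) above did not use (K1)–(K3), so Lemma 5.9 gives $q\le k$.

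Conversely, let $C=\{y\mid\ell_i(y)\ge0,\ i=1,\dots,q\}$. Since $C$ is generating, each $\ell_i$ is positive somewhere on $C$. Hence $C$ is solid, and Example 3.3 applies.

For uniqueness, let $\preccurlyeq$ be such a preorder with $k=q$, and put $m_i(A):=\min\ell_i(A)$. No inequality is redundant, so there are $c_i\in C$ with $\ell_i(c_i)=0$ and $\ell_j(c_i)>0$ for $j\ne i$. Let $a_i\in A$ attain $m_i(A)$.

Suppose that $A\preccurlyeq B$. For large $R$ and every $b\in B$, (D1) gives $\{a_i-Rc_i\}\preccurlyeq A\preccurlyeq\{b\}$. Hence $m_i(A)\le m_i(B)$.

For the reverse implication, closedness allows us to assume $m_i(A)<m_i(B)$ for all $i$. Put $A':=\{a_i+c_i\mid i=1,\dots,q\}$. These $q$ points are distinct, and $a_i+c_i$ is the unique minimizer of $\ell_i$ on $A'\cup B$. By the previous paragraph, the subset of $A'\cup B$ provided by (D2) must be $A'$. Therefore $A\preccurlyeq A'\preccurlyeq A'\cup B\preccurlyeq B$. □

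Thus the Pareto order of $\mathbb R^m$ requires at least $m$ points, whichever closed preorder extends it. No finite number suffices for the Lorentz cone in $\mathbb R^3$, or for the positive cone of $L^p[0,1]$ with $1<p<\infty$.

We finally return to the relations studied in [16].

**Corollary 5.13.** *Let $\mathcal K$ satisfy (K1)–(K3).*

(i) *No closed preorder contained in $\preccurlyeq_u^{\mathcal K}$ obeys a $k$-point Fermat rule.*

(ii) *If a closed preorder contained in $\preccurlyeq_{pl}^{\mathcal K}$ obeys a $k$-point Fermat rule, then $\le_{\mathcal K}$ is total.*

(iii) *If $\le_{\mathcal K}$ is not total, then $\nu_n=n+1$ for $\preccurlyeq_l^{\mathcal K}$ and all $n$.*

*Proof.* (i) Property (D1) would give $\{0,e\}\preccurlyeq_u^{\mathcal K}\{0\}$. This means $-e\in\mathcal K(0)$, contrary to (K1).

(ii) By (D1) and (D2), among any $k+1$ points two are comparable. We conclude by a connectedness argument, as in [24]. Let $p_1,\dots,p_r$ be a largest family of pairwise incomparable points. The closed sets

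$$\bigcup_i\{y\mid p_i\le_{\mathcal K}y\}\qquad\text{and}\qquad\bigcup_i\{y\mid y\le_{\mathcal K}p_i\}$$

cover $Y$, and each line $y+\mathbb Re$ meets both. The line therefore contains a point lying between some $p_i$ and some $p_j$, and necessarily $i=j$. So the nonempty sets

$$W_i:=\{y\mid p_i\le_{\mathcal K}y+te\le_{\mathcal K}p_i\text{ for some }t\}$$

cover $Y$. They are disjoint, because points on one such line are comparable. They are closed by (K2), because (K1) keeps $t$ bounded when $y$ is bounded. Hence $r=1$.

(iii) By (K1), (K2) and compactness, $\preccurlyeq_l^{\mathcal K}$ is a closed monotone preorder. It is contained in $\preccurlyeq_*$, and $A\not\preccurlyeq_*A-te$ for $t>0$, so it is nonsatiated. By (ii) and Theorem 5.3, $\kappa=\infty$. Now Theorem 5.6 applies. □

## 6. Conclusions

The reduction to the vector approach, which serves as a method of proof in [16], is also necessary. For consistent solution concepts with a solid cone, and for closed preorders with a generating cone, a Fermat rule with $k$ image points holds exactly when the solutions are weak minimizers of a power $F^j$ with $j\le k$. Among the cone-valued domination structures satisfying (K1)–(K3), only constant polyhedral cones extend to a closed preorder with such a rule.

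Our converse results assume that the rule holds for a class of problems that includes nonconvex values. They do not classify the concepts that obey it only for convex-valued objectives. They also do not cover rules with an additional coderivative term for a domination map defined on the decision space, as in [8]. Both questions are left for further work.
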